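# Minimax Regret and Thompson Sampling for Partially Observable Contextual Bandits with Unknown Context Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable contextual bandit, rewards are linear in hidden contexts that are seen through Gaussian noise. If the contexts are Gaussian too, the optimal policy is linear in the observations and the regret is logarithmic. Otherwise the optimal policy is a nonlinear filter that has to be learned. We determine the cost of learning it. Let the $d$-dimensional contexts, $d\ge2$, be the sum of an arbitrary bounded vector and an independent, possibly zero, Gaussian vector. Their distribution, the sensing matrix and the reward parameter are unknown and non-degenerate. Then the minimax regret against the optimal policy is of exact order $(\log T)^d/(\log\log T)^{d-1}$. No margin condition is assumed. Thompson Sampling attains this order in Bayesian regret for every prior, and an explicit greedy policy attains it in the worst case. A policy that knows the reward parameter, but learns the filter without the rewards, loses a further factor of $(\log T/\log\log T)^2$.

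## 1 Introduction

Contextual bandits describe repeated choices among arms whose rewards depend on feature vectors. A standard policy is Thompson Sampling [6, 7], which acts optimally for a model drawn from the posterior. When the features are observed exactly and near-ties between arms are rare, logarithmic regret is possible [8]. The latter assumption is called a margin condition. Features supplied by sensors or privacy mechanisms, however, are noisy.

Park and Faradonbeh [1] study this situation for $N$ arms with Gaussian contexts and a known sensing matrix. They give the regret bound $O(d\sqrt{\log N}\log T)$ and ask about unknown sensing matrices. Gaussianity makes the conditional mean of a context linear in its observation, so only a vector has to be learned. Their later work [2] allows sub-Gaussian contexts and unknown sensing, but it assumes a margin condition and competes with a linear predictor. Kim et al. [3] compete with the Bayesian oracle for Gaussian features. Kirschner and Krause [4] give the context distributions to the learner, and Guo, Xu and Murphy [5] correct parameter estimates for measurement error. To our knowledge, the regret against the optimal policy has not been determined for unknown non-Gaussian contexts.

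Learning a posterior mean under an unknown prior is the empirical Bayes problem [9, 10]. For bounded priors on the line, its minimax excess squared error with $n$ samples is of order $n^{-1}(\log n/\log\log n)^2$ [11, 12]. For selection in one dimension, Coey and Hung [13] bound the loss by the squared error of the estimated prior. These problems have no reward feedback.

We show that the minimax regret of the bandit problem is of order
$$\mathcal R_d(T)=\Big(\frac{\log T}{\log\log T}\Big)^{d-1}\log T .$$
Theorem 2 gives the upper bound and Theorem 3 the lower bound, which holds even if all rewards are revealed. Theorem 4 shows that empirical Bayes on the observations alone cannot reach this order, even with the reward parameter given. The rewards must also be used to learn the filter.

Two facts drive the upper bound. First, the optimal index increases strictly along one direction, which yields a margin condition automatically. Second, the reward is an additional measurement in that same direction, which removes one dimension from the estimation problem. The main difficulty is that rewards are seen only for selected arms.

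The proofs borrow the sufficient statistic of Stefanski and Carroll [15], augmented inverse probability weighting [16], the use of independent competitors in ranking [14], and the posterior exchangeability argument of [7]. Hermite perturbations are customary in lower bounds for Gaussian mixtures [11].

Section 2 states the problem and Section 3 the algorithms. Section 4 analyzes them, Section 5 proves the lower bounds, and Section 6 concludes. Three lemmas are proved in the Appendix.

We write $|\cdot|$ for Euclidean and operator norms. The density of $N(0,v)$ is $\phi_v$, the standard Gaussian density in any dimension is $\phi$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines. They depend only on the quantities $d,N,R,\sigma$ below, as does the meaning of "large". For a multi-index $\alpha$ of total degree $|\alpha|$, let $H_\alpha$ be the Hermite polynomial normalized in $L^2(\phi)$. We use the standard facts [18]
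$$e^{x^\top y-x^\top x/2}=\sum_\alpha \frac{x^\alpha H_\alpha(y)}{\sqrt{\alpha!}},\qquad \partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i},\tag{1}$$
$$\sqrt{\alpha!}\,|H_\alpha(y)|\le\big(|y|+\sqrt{|\alpha|}\big)^{|\alpha|},\qquad \sum_\alpha\lambda^{|\alpha|}H_\alpha(y)^2=\frac{e^{\lambda|y|^2/(1+\lambda)}}{(1-\lambda^2)^{d/2}}\quad(0<\lambda<1).\tag{2}$$

## 2 Problem statement

There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)\in\mathbb R^d$, drawn independently from a common distribution. Its output and reward are
$$y_i(t)=Ax_i(t)+\varepsilon_i(t),\qquad r_i(t)=x_i(t)^\top\mu_*+\eta_i(t),$$
with independent noises $\varepsilon_i(t)\sim N(0,\Sigma_y)$ and $\eta_i(t)\sim N(0,\sigma^2)$. The learner sees all outputs, selects an arm $a(t)$, and sees only $r_{a(t)}(t)$. It knows $\Sigma_y\succ0$ and $\sigma>0$. It does not know the context distribution, $\mu_*$, or the non-singular matrix $A$.

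Replace $x$ by $\Sigma_y^{-1/2}Ax$, $y$ by $\Sigma_y^{-1/2}y$, and $\mu_*$ by $\mu=\Sigma_y^{1/2}A^{-\top}\mu_*$. We may then assume $A=\Sigma_y=I$. An instance is a pair $\nu=(G,\mu)$, where $G$ is the law of the transformed context. For $R\ge1$, let $\mathcal M$ be the set of instances with
$$x=u+\xi,\quad |u|\le R,\quad \xi\sim N(0,\Xi),\quad 0\preceq\Xi\preceq RI,\quad \mathrm{Cov}(x)\succeq I/R,\quad 1/R\le|\mu|\le R.$$
Here $u$ and $\xi$ are independent, and the law of $u$ is otherwise arbitrary. The class contains the Gaussian model of [1], Gaussian location mixtures, and bounded discrete or continuous contexts. Put $\Gamma=I+\Xi$.

Let $p$ be the density of an output. By Tweedie's formula [9], the conditional mean of the context is $m(y)=y+\nabla\log p(y)$. The optimal policy that knows $\nu$ maximizes $f(y)=f_\nu(y)=\mu^\top m(y)$ over the arms. Thus
$$\mathrm{Regret}_\nu(T)=\sum_{t=1}^T\mathbb E\Big[\max_i f(y_i(t))-f(y_{a(t)}(t))\Big].$$

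## 3 Reinforcement Learning Algorithms

To *play the index* $g$ is to select an arm maximizing $g(y_i(t))$. The first policy is Thompson Sampling with the exact posterior.

> **Algorithm 1.** Fix a prior $\Pi$ on $\mathcal M$. At time $t$, draw $\widetilde\nu(t)$ from the posterior given the outputs, actions and observed rewards of rounds $1,\dots,t-1$. Play $f_{\widetilde\nu(t)}$.

Next we construct an estimator $\widehat f_n$ of $f$. It defines the second policy and is also the tool for analyzing the first.

Call an index $g$ *admissible* if, for some unit vector $b$,
$$\sup_{|y-b|\le\rho}g(y)<\inf_{|y|\le\rho}g(y).$$
The constants $\rho<1/2$, $c_0$ and $c_1$ of the construction are small, and are fixed in the proofs. Set
$$L=\log n,\qquad k=\lceil 12L/\log L\rceil,\qquad \delta=n^{-1/2+1/(8N)},\qquad \mathbb B=\{|y|\le C_0\sqrt L\},$$
where $C_0$ ensures $\mathbb P(y\notin\mathbb B)\le n^{-4}$ throughout $\mathcal M$. Split the first $3n$ rounds into three consecutive blocks of length $n$. In each round, $(y,r)$ denotes the output and reward of arm 1.

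**Block 1: the finite-dimensional parameters.** Let $g_t$ be the index played at time $t$. Let $I_t$ indicate that $\max_{i\ge2}g_t(y_i(t))<\inf_{|y'|\le\rho}g_t(y')$. With $\nabla\psi$ the Jacobian, define
$$\psi(y)=(1-|y|^2/\rho^2)_+^2\,(1,y^\top)^\top,\qquad Z(y)=\psi(y)y^\top-\nabla\psi(y),$$
$$\widehat\mu\in\arg\min_{1/R\le|\mu'|\le R}\Big|\sum_t I_t\big(r\psi(y)-Z(y)\mu'\big)\Big|.$$
Arm 1 is selected whenever $I_t\psi(y)\ne0$, so the sum uses only observed rewards.

Next let $\lambda=c_0\sqrt L$. For each $a=e_i+e_j$ with $i\le j$, estimate $a^\top\Gamma a$ by $2\lambda^{-2}\log(n^{-1}\sum_t e^{\lambda a^\top y})$. These values determine a symmetric matrix. Let $\widehat\Gamma$ be its Frobenius projection onto $\{I\preceq\Gamma'\preceq(1+R)I\}$.

**Block 2: a pilot estimate.** Let $\beta=|\widehat\Gamma^{-1/2}\widehat\mu|$, and choose an orthogonal $O$ with $O\widehat\Gamma^{-1/2}\widehat\mu=\beta e_1$. We identify $y$ with
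$$(s,z)=O\widehat\Gamma^{-1/2}y\in\mathbb R\times\mathbb R^{d-1}.$$
Write the density of $(s,z)$ as $P\phi$. The optimal index of the instance $(G,\widehat\mu)$ is
$$\bar f=\widehat\mu^\top y+\beta(\partial_sP/P-s).\tag{3}$$
Let $\check P=\sum_{|\alpha|\le k}\check a_\alpha H_\alpha$, where $\check a_\alpha$ is the block average of $H_\alpha(s,z)$. Define $\check f$ by (3) with $\check P$ in place of $P$. If $\check P$ is not positive on $\mathbb B$, set $\widehat f_n=0$ and stop.

We divide $\mathbb B$ into strata according to how likely an arm is to be selected. Put
$$\check F(q)=\int_{\mathbb B}1\{\check f\le q\}\check P\phi,\qquad \ell_*=\Big\lfloor\frac{\log_2 n}{4N}\Big\rfloor,\qquad q_0=\infty,\qquad q_\ell=\inf\{q:\check F(q)\ge2^{-\ell}\}\quad(\ell\ge1).$$
For $1\le\ell\le\ell_*$, let $S_\ell=\{y\in\mathbb B:q_\ell<\check f(y)\le q_{\ell-1}\}$. Let $S_{\ell_*+1}$ be the rest of $\mathbb B$. A round is *$\ell$-open* if every arm $i\ge2$ has $y_i(t)\in\mathbb B$ and $\check f(y_i(t))\le q_{\ell+1}$.

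**Block 3: refinement by the rewards.** Define
$$\zeta=\frac{\widehat\mu^\top y-r}{\sqrt{|\widehat\mu|^2+\sigma^2}},\qquad \tau=\frac{\beta}{\sqrt{|\widehat\mu|^2+\sigma^2}},\qquad s'=s-\tau\zeta,\qquad v=1-\tau^2 .$$
Then $c\le\tau\le1-c$. Under $(G,\widehat\mu)$, the variable $\zeta$ is standard Gaussian and is a function of the noises alone. Its covariance with $(s,z)$ is $\tau e_1$, so it is independent of $(s',z)$. Thus the reward reveals a less noisy version $s'$ of $s$.

For $j=0,1$, fix a bounded function $K_j$ supported on $[1,2]$ with $\int K_j(w)w^i\,dw=1\{i=j\}$ for $0\le i\le4N+4$. For a level $\ell\le\ell_*$ and a point $s_0$, set
$$h=-\mathrm{sign}(s_0)2^{-\ell/8},\qquad \gamma=c_12^{-\ell},\qquad M(s,s')=\phi_{v\tau^2}(s'-vs),$$
with $\mathrm{sign}(0)=1$. Define
$$\Psi_j(s')=\partial_s^jM(s_0,s')-h^{-j}\!\int K_j(w)M(s_0+hw,s')\,dw,$$
$$U_j(s_0)=\frac{K_j((s-s_0)/h)}{h^j|h|\,\phi(s)},\qquad V_j(s_0)=\frac{\Psi_j(s')\,1\{s>s_0-\gamma\}}{\phi_v(s')\,\Phi((s'-s_0+\gamma)/\tau)}.$$
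The statistic $U_j$ is a kernel estimate that needs no reward. The statistic $V_j$ removes its bias.

The remaining coordinates are handled by projection. Take the polynomials of degree at most $k$ on the section $\{z:(s_0,z)\in S_\ell\}$, with weight $\phi(z)/\check P(s_0,z)$. Let $(b_i)$ be an orthonormal basis, taken empty if the section is null. For $W\in\{U_j,V_j\}$, define a function on $S_\ell$ by
$$\mathcal T[W](s_0,z_0)=\frac{W(s_0)\,1\{(s_0,z)\in S_\ell\}}{\check P(s_0,z)}\sum_i b_i(z)b_i(z_0).$$
Let $\widehat P_j$ be the average of $\mathcal T[U_j]$ over block 3, plus the average of $1\{a(t)=1\}\mathcal T[V_j]$ over its $\ell$-open rounds. Empty averages are zero. On $S_\ell$, put
$$\widehat f_n=\check f+\Big[\frac{\beta}{\check P}\Big(\widehat P_1-\frac{\partial_s\check P}{\check P}\widehat P_0\Big)\Big]_{-\delta}^{\delta},\tag{4}$$
where the brackets denote clipping to $[-\delta,\delta]$. Set $\widehat f_n=\check f$ on $S_{\ell_*+1}$ and $\widehat f_n=0$ outside $\mathbb B$.

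> **Algorithm 2.** At time $t$, let $n=\lfloor(t-1)/3\rfloor$. If $n\ge3$ and $\widehat f_n$ is admissible, play $\widehat f_n$. Otherwise play the admissible index $y\mapsto e_1^\top y$.

## 4 Analysis of Algorithms 1 and 2

We first bound the estimation error and then the regret. The following lemma replaces the usual margin assumption.

**Lemma 1.** *Let $\nu\in\mathcal M$.*

*(a) The map $m$ has bounded first and second derivatives, $|m(0)|\le C$, and $\nabla m(y)\succeq ce^{-C|y|}I$.*

*(b) The distribution function $F$ of $f(y)$ has a density satisfying $F'\le CF^{3/4}$.*

*(c) For small $\rho$, every function within $c$ of $f$ on $\{|y|\le2\}$ is admissible.*

Let $\mathcal G_\nu$ be the event that $|\widehat\mu-\mu|\le\delta$, that $|\widehat\Gamma-\Gamma|\le C/\sqrt L$, and that on $\mathbb B$
$$|\check P/P-1|,\quad |\partial_s\check P/\check P-\partial_sP/P|,\quad|\check f-f|,\quad|\bar f-f|\ \le\ \delta .$$
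It is determined by $\nu$ and the first two blocks.

**Lemma 2.** *Suppose each round of block 1 is played with an admissible index chosen before its outputs are seen. For large $n$,*
$$\mathbb E|\widehat\mu-\mu|^2\le C/n,\qquad \mathbb P(\mathcal G_\nu^c)\le Cn^{-3}.$$
*On $\mathcal G_\nu$, uniformly on $\mathbb B$, we have $|\log P|\le C\sqrt L$ and $|\partial_s\log P|\le C$, and both $P$ and $\partial_sP$ are within $n^{-2}$ of polynomials of degree $k$.*

**Lemma 3.** *Let $n$ be large, fix the first two blocks so that $\mathcal G_\nu$ holds, and draw $(y,r)$ from $(G,\widehat\mu)$. Let $|s_0|\le C_0\sqrt L$, and let $\chi\ge0$ be bounded and supported on $|z|\le C_0\sqrt L$. Then*
$$\mathbb E[\chi(z)(U_j+V_j)(s_0)]=\int\chi(z)\,\partial_s^jP(s_0,z)\phi(z)\,dz,$$
$$\mathbb E[\chi(z)W(s_0)^2]\le\frac{\kappa_W(s_0)}{\phi(s_0)}\int\chi(z)P(s_0,z)\phi(z)\,dz\qquad(W=U_j,V_j),$$
*where $\int\kappa_{U_j}\le C2^{\ell/2}$ and $\int\kappa_{V_j}\le C2^{-\ell(N-1)}$.*

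The last two integrals do not grow with $n$. This is why the coordinate $s$ contributes no factor of $k$. We measure errors in the data-dependent norm
$$\|g\|_*^2=\sum_{\ell=1}^{\ell_*+1}2^{-3\ell/4}\int_{S_\ell}g^2\check P\phi .$$

**Theorem 1.** *Assume the hypothesis of Lemma 2. Let $\pi_n$ be the probability that $f(y_{a(t)}(t))<\max_if(y_i(t))-n^{-1/3}$ in some round of block 3. For large $n$,*
$$\mathbb E\big[1_{\mathcal G_\nu}\|\widehat f_n-f\|_*^2\big]\le C\big(k^{d-1}/n+\pi_n\big).$$

*Proof.* Condition on the first two blocks and assume $\mathcal G_\nu$. Clipping gives $|\widehat f_n-f|\le2\delta$ on $\mathbb B$. We may therefore discard events of total probability $O(1/n+\pi_n)$.

Since $F'\le C$, we have $|\check F-F|\le C\delta$. Also $2^{-\ell_*}\ge n^{-1/8}$ and $\delta\le n^{-7/16}$. Hence
$$F(q_\ell)=2^{-\ell}+O(\delta)\quad(\ell\le\ell_*+1),\qquad q_\ell-q_{\ell+1}\ge c2^{-\ell}\quad(\ell\le\ell_*).\tag{5}$$
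The last stratum thus contributes at most $C\delta^22^{-\ell_*}\le C/n$.

A round is $\ell$-open with probability at least $c2^{-\ell(N-1)}\ge cn^{-1/4}$. By Chernoff's bound, we may assume that the number $n_\ell$ of such rounds is at least $cn2^{-\ell(N-1)}$ for every $\ell\le\ell_*$. Condition also on the outputs of arms $2,\dots,N$. The pairs $(y,r)$ of arm 1, including unobserved rewards, remain independent and identically distributed.

*The required rewards are observed.* Suppose a round is $\ell$-open, $y=(s,z)\in\mathbb B$, and $\mathcal T[V_j]\ne0$. Then some $s_0$ satisfies $(s_0,z)\in S_\ell$ and $s>s_0-\gamma$. By Lemma 1(a), $\bar f$ is Lipschitz and increasing in $s$. Therefore
$$f(y)\ge q_\ell-C\gamma-3\delta,\qquad \max_{i\ge2}f(y_i(t))\le q_{\ell+1}+\delta .$$
For small $c_1$, (5) shows that arm 1 leads by at least $c2^{-\ell}>n^{-1/3}$. So, outside an event of unconditional probability $\pi_n+n^{-3}$, deleting the factor $1\{a(t)=1\}$ does not change $\widehat P_j$. We analyze the estimator with this factor deleted.

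*Mean and variance.* Let $\|\cdot\|_\ell$ be the norm of $L^2(S_\ell,\phi/\check P)$, and let $\bar{\mathbb E}$ denote expectation under $(G,\widehat\mu)$. By Lemma 3, $\bar{\mathbb E}(\mathcal T[U_j]+\mathcal T[V_j])$ is, on each section, the orthogonal projection of $\partial_s^jP$ onto the polynomials of degree at most $k$. By Lemma 2, it is within $1/n$ of $\partial_s^jP$ in $\|\cdot\|_\ell$.

Each basis has at most $Ck^{d-1}$ elements. Orthonormality, Lemma 3 and $P\le2\check P$ give
$$\bar{\mathbb E}\|\mathcal T[W]\|_\ell^2\le\int\kappa_W(s_0)\sum_i\int_{(s_0,z)\in S_\ell}\frac{b_i(z)^2P(s_0,z)}{\check P(s_0,z)^2}\phi(z)\,dz\,ds_0\le Ck^{d-1}\!\int\kappa_W .\tag{6}$$

*The error in $\widehat\mu$.* The law of $U_j$ does not involve $\mu$. For $V_j$, condition each round on $|x|+|r|\le L$, which fails with probability $O(e^{-cL^2})$. On this event the likelihood ratio of $(x,y,r)$ under $\mu$ against $\widehat\mu$ is $e^{O(\delta L^2)}$. So the conditioned law has density at most 2 with respect to the law under $(G,\widehat\mu)$. Its $\chi^2$-divergence from that law is at most $C|\widehat\mu-\mu|^2+n^{-2}$, because the unconditioned divergence equals $\mathbb E\exp(((\mu-\widehat\mu)^\top x)^2/\sigma^2)-1$.

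The density bound controls the variance, and Cauchy–Schwarz controls the change of mean. The average of $\mathcal T[V_j]$ therefore has mean squared distance from $\bar{\mathbb E}\mathcal T[V_j]$ at most
$$\big(2/n_\ell+C|\widehat\mu-\mu|^2+n^{-2}\big)\,\bar{\mathbb E}\|\mathcal T[V_j]\|_\ell^2 .$$
Together with (6), this gives, apart from the discarded events,
$$\mathbb E\|\widehat P_j-\partial_s^jP\|_\ell^2\le Ck^{d-1}\big(2^{\ell/2}/n+|\widehat\mu-\mu|^2\big).\tag{7}$$

*Conclusion.* If $\widehat P_j$ were equal to $\partial_s^jP$, the unclipped version of (4) would be
$$\bar f+\beta(P/\check P-1)(\partial_sP/P-\partial_s\check P/\check P)=\bar f+O(\delta^2).$$
Clipping can only reduce the distance to $f$, and $\partial_s\check P/\check P$ is bounded. Hence
$$\int_{S_\ell}(\widehat f_n-f)^2\check P\phi\le C\Big(\sum_{j=0}^1\|\widehat P_j-\partial_s^jP\|_\ell^2+|\widehat\mu-\mu|^2+\delta^4\Big).$$
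Insert (7), multiply by $2^{-3\ell/4}$ and sum. The series $\sum_\ell2^{-\ell/4}$ converges, $\delta^4\le1/n$, and $\mathbb E|\widehat\mu-\mu|^2\le C/n$. ∎

**Theorem 2.** *For large $T$, Algorithm 1 with any prior $\Pi$ on $\mathcal M$ satisfies*
$$\int\mathrm{Regret}_\nu(T)\,\Pi(d\nu)\le C\,\mathcal R_d(T),$$
*and Algorithm 2 satisfies $\sup_{\nu\in\mathcal M}\mathrm{Regret}_\nu(T)\le C\,\mathcal R_d(T)$.*

The constant does not depend on the prior. The idea is that an index error of size $e$ causes a wrong choice with probability $O(e)$, and that choice costs $O(e)$.

*Proof.* Let $\Delta_\nu(g)$ be the expected regret of one round played with index $g$. It is always at most $C$. We claim that on $\mathcal G_\nu$,
$$\sup_{\mathbb B}|g-f|\le2\delta\quad\Longrightarrow\quad\Delta_\nu(g)\le C\|g-f\|_*^2+Cn^{-2}.\tag{8}$$

Outputs outside $\mathbb B$ contribute $O(n^{-2})$ by Cauchy–Schwarz. Otherwise write $\epsilon_i=|g(y_i)-f(y_i)|$ and $f_{-i}=\max_{i'\ne i}f(y_{i'})$. Suppose the selected arm is not optimal. Among the selected and optimal arms, let $i$ be the one with larger $\epsilon_i$. The loss lies between $|f(y_i)-f_{-i}|$ and $2\epsilon_i$. It is therefore at most
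$$\sum_i2\epsilon_i\,1\{y_i\in\mathbb B,\ |f(y_i)-f_{-i}|\le2\epsilon_i\}.$$
The variable $f_{-i}$ is independent of $y_i$ and has density $(N-1)F^{N-2}F'\le CF^{3/4}$. If $y_i\in S_\ell$, (5) bounds this density by $C2^{-3\ell/4}$ on the relevant interval. Integrating and using $P\le2\check P$ proves (8).

Both algorithms play only admissible indices, so Lemma 2 applies. Let $n=\lfloor(t-1)/3\rfloor$ be large.

For Algorithm 2, on $\mathcal G_\nu$ the function $\widehat f_n$ is within $2\delta$ of $f$ on $\mathbb B$. It is admissible by Lemma 1(c), so it is played. The arm selected at time $t$ is then $4\delta$-optimal with probability $1-O(t^{-3})$. Applying this at each time in $(2n,3n]$ gives $\pi_n=O(n^{-2})$. By (8) and Theorem 1, the regret at time $t$ is $O(k^{d-1}/n)$.

For Algorithm 1, include the earlier posterior draws in the history. Given this history, $\nu$ and $\widetilde\nu=\widetilde\nu(t)$ have the same law, while $\check f$, $\widehat f_n$ and $\|\cdot\|_*$ are fixed. Hence $\mathbb P(\mathcal G_{\widetilde\nu}^c)=\mathbb P(\mathcal G_\nu^c)=O(n^{-3})$. On $\mathcal G_\nu\cap\mathcal G_{\widetilde\nu}$, both $f_\nu$ and $f_{\widetilde\nu}$ are within $\delta$ of $\check f$ on $\mathbb B$. As before, the prior average of $\pi_n$ is $O(n^{-2})$. By (8),
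$$\mathbb E\Delta_\nu(f_{\widetilde\nu})\le C\,\mathbb E\big[1_{\mathcal G_\nu}\|\widehat f_n-f_\nu\|_*^2+1_{\mathcal G_{\widetilde\nu}}\|\widehat f_n-f_{\widetilde\nu}\|_*^2\big]+Cn^{-2}.$$
The two terms have equal expectations, so Theorem 1 again gives $O(k^{d-1}/n)$. Summing over $t\le T$ proves both bounds. ∎

## 5 Lower Bounds

Assume $d\ge2$ and $R\ge12\sqrt d$. The case $d=1$ is degenerate, since the optimal policy then ranks arms by $\mu y$ whatever $G$ is. In this section $\mu=e_1$, $\Xi=0$, and $y=(s,z)$ in the original coordinates.

**Theorem 3.** *For large $T$ there is a prior on $\mathcal M$ under which every policy has Bayesian regret at least $c\,\mathcal R_d(T)$. This holds even if the policy knows $\mu$ and sees all rewards after each round. Consequently,*
$$\inf_{\text{policies}}\ \sup_{\nu\in\mathcal M}\mathrm{Regret}_\nu(T)=\Theta\Big(\frac{(\log T)^d}{(\log\log T)^{d-1}}\Big).$$

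**Theorem 4.** *For large $T$, every policy that knows $\mu$ but uses only the outputs has worst-case regret at least $c\,(\log T/\log\log T)^2\,\mathcal R_d(T)$ over $\mathcal M$.*

Both proofs use the following reduction.

**Lemma 4.** *Consider instances indexed by $\theta\in\mathbb R^D$ with $|\theta|\le T^{-1/5}$ and $D\le(\log T)^d$. Suppose that:*

*(i) the data before time $t$ can be simulated, without knowing $\theta$, from a sample with a regular likelihood and Fisher information at most $CtI$;*

*(ii) for some matrix $J\succeq0$, the one-round regrets of every selection rule satisfy $\Delta_\theta+\Delta_{\theta'}\ge(\theta-\theta')^\top J(\theta-\theta')$.*

*Then, for large $T$, some prior forces Bayesian regret at least $c\,\mathbf{tr}(J)\log T$.*

*Proof.* Give the coordinates of $\theta$ independent densities $a^{-1}\cos^2(\pi\theta_i/2a)$ on $[-a,a]$, where $a=T^{-1/5}/\sqrt D$. The van Trees inequality [17] bounds the expected posterior covariance below by the inverse of the sum of the sample and prior informations. For $t\ge\sqrt T$ this gives
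$$\mathbb E\,\mathrm{Cov}(\theta\mid\text{sample})\succeq(Ct+\pi^2/a^2)^{-1}I\succeq cI/t .$$
Averaging (ii) over two independent posterior draws shows that the conditional regret at time $t$ is at least $\mathbf{tr}(J\,\mathrm{Cov}(\theta\mid\text{sample}))$. Sum over $\sqrt T\le t\le T$. ∎

We also use a standard consequence of the Legendre expansion. For polynomials of degree at most $k$ on a fixed box, the supremum norm, the $L^2$ norm and the largest absolute coefficient are within factors $C^k$ of one another.

*Proof of Theorem 3.* Let $k=\lfloor\log T/(10\log\log T)\rfloor$. Take $x=(b,w)$, where $w$ is uniform on $[-1,1]^{d-1}$ and $b=\pm1$ has conditional mean $g(w)$. Here $g$ is a polynomial of degree at most $k$ with $g(-w)=-g(w)$. If $\|g\|_\infty\le1/2$, then $\mathrm{Cov}(x)\succeq I/6$ and the instance lies in $\mathcal M$.

The law of $z$ does not depend on $g$. Put $\bar g(z)=\mathbb E[g(w)\mid z]$. Bayes' rule gives
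$$f(s,z)=\tanh(s+\lambda(z)),\qquad\lambda=\tanh^{-1}\bar g .$$

Let $g^\sharp$ be obtained from $g$ by replacing each $w^\alpha$ with $\sqrt{\alpha!}H_\alpha(z)$. By (1), $\mathbb E[g^\sharp(z)\mid w]=g(w)$. Cauchy–Schwarz and (2) then give
$$\mathbb Eg^2=\mathbb E[\bar gg^\sharp]\le(Ck)^k\|g\|_\infty\|\bar g\|_2 .$$
By the norm comparison, $\|g\|_\infty\le T^{1/8}\|\bar g\|_2$. The functions $\bar g$ thus form a space of dimension $D\ge ck^{d-1}$. Let $\theta$ be orthonormal coordinates on it. Every $|\theta|\le T^{-1/5}$ has $\|g\|_\infty\le1/2$.

All outputs and rewards can be simulated from the pairs $(b,z)$. Since $\mathbb P(b\mid z)=(1+b\bar g(z))/2$, each pair has information at most $\frac43I$. This verifies (i).

For (ii), note that each output density is at least half of that for $g=0$. Let $\Lambda=\lambda(z_1)-\lambda(z_2)$, where subscripts denote arms, and define $\Lambda'$ likewise for $\theta'$. Consider outputs with $s_2\in[0,1]$, with $s_i<-5$ for $i\ge3$, and with $s_1$ in the middle third of the interval between $s_2-\Lambda$ and $s_2-\Lambda'$.

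Given the $z_i$, these outputs have probability at least $c|\Lambda-\Lambda'|$ under $g=0$. One instance prefers arm 1 and the other prefers arm 2. Any choice loses at least $c|\Lambda-\Lambda'|$ in one of them. Since $\lambda$ and $\lambda'$ are odd, they have mean zero, and
$$\Delta_\theta+\Delta_{\theta'}\ge c\,\mathbb E(\Lambda-\Lambda')^2=2c\|\lambda-\lambda'\|_2^2\ge2c|\theta-\theta'|^2 .$$
Lemma 4 gives the lower bound, and Theorem 2 matches it. ∎

*Proof of Theorem 4.* Let $k=\lfloor\log T/(100\log\log T)\rfloor$. Let $\mathcal U$ be uniform on $[-1,1]\times[-2,-1]^{d-1}$, and let $G_0$ be the equal mixture of $\mathcal U$ and a point mass at the origin.

For $1\le|\alpha|\le k$, choose a polynomial $g_\alpha$ of degree at most $2k$ with
$$\int x^{\alpha'}g_\alpha\,d\mathcal U=\sqrt{\alpha!}\,1\{\alpha'=\alpha\}\qquad(|\alpha'|\le2k).$$
The norm comparison gives $\|g_\alpha\|_\infty\le C^k\sqrt{k!}$, so $\sum_\alpha\|g_\alpha\|_\infty\le T^{0.01}$. For $|\theta|\le T^{-1/5}$, the measure $G_\theta=G_0+\sum_\alpha\theta_\alpha g_\alpha\mathcal U$ is a probability law with covariance at least $I/12$. It defines an instance in $\mathcal M$.

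Write its output density as $P_\theta\phi$, with $P_\theta=P_0+\sum_\alpha\theta_\alpha\widetilde H_\alpha$. By (1), $\widetilde H_\alpha-H_\alpha$ has Hermite coefficients only in degrees $j>2k$, and they are bounded by $C^j\sqrt{k!/j!}$. This difference and its gradient are therefore $O(k^{-k/3})$ in $L^2(\phi)$ and, by (2), on compact sets. Since $P_\theta\ge1/2$, one output has information at most $CI$. This verifies (i).

We have $f_\theta=\partial_s\log P_\theta$. Let $\dot f$ be the vector with coordinates $\partial_s(\widetilde H_\alpha/P_0)$. The ratio $\widetilde H_\alpha/P_0$ is the posterior mean under $G_0$ of a function bounded by $2\|g_\alpha\|_\infty$. So it and its first two derivatives are at most $C\|g_\alpha\|_\infty$. Uniformly in $y$ and $\theta$,
$$|f_\theta-f_0|+|\partial_sf_\theta-\partial_sf_0|+|\nabla_\theta f_\theta-\dot f|\le CT^{-0.18},\qquad|\dot f|+|\partial_s\dot f|\le CT^{0.01}.\tag{9}$$

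Let $\mathcal C$ be the cone of points $(s,z)$ at which every coordinate of $z$ is at least $|s|$. For $y\in\mathcal C$, we have $x^\top y\le0$ on the support of $\mathcal U$. Hence $1/2\le P_0\le1$ and $|f_0|\le1/2$ on $\mathcal C$.

For $y_1\in\mathcal C$ and $z_2\in[0,1]^{d-1}$, let $\bar s_\theta$ solve $f_\theta(\bar s_\theta,z_2)=f_\theta(y_1)$. Because $f_0(s,z_2)\to\pm1$ as $s\to\pm\infty$, the solution lies in a fixed compact interval, on which $c\le\partial_sf_\theta\le C$. Implicit differentiation and (9) give
$$\nabla_\theta\bar s_\theta=\frac{X}{\partial_sf_0(\bar s_0,z_2)}+O(T^{-0.1}),\qquad X=\dot f(y_1)-\dot f(\bar s_0,z_2).$$
Place $s_2$ in the middle third between $\bar s_\theta$ and $\bar s_{\theta'}$, and require $f_0(y_i)<-3/4$ for $i\ge3$. As in the previous proof, every choice loses $c|\bar s_\theta-\bar s_{\theta'}|$ in one of the two instances. Therefore
$$\Delta_\theta+\Delta_{\theta'}\ge c(\theta-\theta')^\top J(\theta-\theta')-CT^{-0.2}|\theta-\theta'|^2,\qquad J=\int_{\mathcal C}\int_{[0,1]^{d-1}}XX^\top\phi(y_1)\,dz_2\,dy_1 .$$

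It remains to bound $\mathbf{tr}(J)$, using $\dot f_\alpha=(\partial_s\widetilde H_\alpha-f_0\widetilde H_\alpha)/P_0$. By (1) and (2) with $\lambda=1-1/k$, we have $|\dot f|^2\le Ck^{d/2+1}\le Ck^d$ on compact sets. Also $\sum_\alpha\int\widetilde H_\alpha^2\phi\le Ck^d$. Thus
$$\mathbf{tr}(J)\ge c\int_{\mathcal C}\sum_{|\alpha|\le k}(\partial_sH_\alpha)^2\phi-Ck^d .$$
The space of polynomials of degree at most $k$ is invariant under orthogonal maps. So the sum has the form $a(|y|)s^2+b(|y|)|z|^2$ with $a,b\ge0$. Its integral over $\mathcal C$ is therefore at least a constant fraction of its integral over $\mathbb R^d$, which is $\sum_{|\alpha|\le k}\alpha_1\ge ck^{d+1}$.

Finally, restrict $\theta$ to the span of the eigenvectors of $J$ with eigenvalue at least 1. This absorbs the term $CT^{-0.2}|\theta-\theta'|^2$ and reduces the trace by at most $Ck^d$. Lemma 4 gives regret at least $ck^{d+1}\log T$. ∎

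## 6 Concluding remarks

Without Gaussian contexts, the optimal regret remains polylogarithmic, but the dimension moves into the exponent. Seeing only the selected arm's reward costs at most a constant factor. Ignoring the rewards when learning the filter costs at least $(\log T/\log\log T)^2$.

The reduction in Section 2 also applies to a wide matrix $A$ whose row space contains $\mu_*$, with $d$ the output dimension. Some such condition is necessary. Take independent signs $b_1,b_2$, and let $x=(b_1,\,b_2-(1\mp\epsilon)b_1)$, $A=(1,0)$, $\Sigma_y=1$ and $\mu_*=(1,1)$. The two instances have $f=\pm\epsilon\tanh y$ and divergence $O(\epsilon^2)$ per round. With $\epsilon=cT^{-1/2}$, the usual two-point argument forces regret $c\sqrt T$.

We have not tracked how the constants depend on $N$ and $d$, and we have taken the noise covariances as known. The guarantee for Thompson Sampling is Bayesian. Whether a single prior also makes it optimal in the worst case remains open.

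## Appendix

### Proof of Lemma 1

(a) We have
$$p(y)=\phi_\Gamma(y)\,\mathbb E\exp\big(u^\top\Gamma^{-1}y-u^\top\Gamma^{-1}u/2\big).\tag{10}$$
The logarithm of the last factor is bounded at the origin. Its derivatives are posterior cumulants of the bounded vector $\Gamma^{-1}u$. This gives the upper bounds, as well as $|\nabla\log p|\le C(1+|y|)$ and
$$\nabla m=\Xi\Gamma^{-1}+\Gamma^{-1}\mathrm{Cov}(u\mid y)\Gamma^{-1}.$$
The posterior of $u$ has density at least $ce^{-C|y|}$ with respect to its prior, so $\mathrm{Cov}(u\mid y)\succeq ce^{-C|y|}\mathrm{Cov}(u)$. Also $\Xi\Gamma^{-1}\succeq\Gamma^{-1}\Xi\Gamma^{-1}$. Hence $\nabla m\succeq ce^{-C|y|}\Gamma^{-1}\mathrm{Cov}(x)\Gamma^{-1}$, which proves the lower bound.

(b) Use orthonormal coordinates $(s,z)$ with $s$ along $\mu$. Then $\partial_sf\ge ce^{-C|y|}$. Each line in this direction meets $\{f=q\}$ in at most one point $y_q(z)$, and
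$$F'(q)=\int\frac{p}{\partial_sf}(y_q(z))\,dz\le C\int p(y_q(z))e^{C|y_q(z)|}\,dz .$$
On the unit segment just below $y_q(z)$, we have $f\le q$, and $p$ changes by a factor at most $e^{C(1+|y|)}$. Therefore
$$F'(q)\le C\,\mathbb E\big[e^{C|y|}1\{f(y)\le q\}\big]\le CF(q)^{3/4}$$
by Hölder's inequality.

(c) With $b=-\mu/|\mu|$, part (a) gives $f(0)-f(b)\ge c$. The claim follows because $f$ is Lipschitz. ∎

### Proof of Lemma 2

*The estimate $\widehat\mu$.* Gaussian integration by parts gives $\bar Z:=\mathbb EZ(y)=\mathbb E[\psi(y)m(y)^\top]$ and $\mathbb E[r\psi(y)]=\bar Z\mu$.

We first show that $|\bar Za|\ge c$ for every unit vector $a$. Let $l$ be the affine Taylor approximation of $a^\top m$ at the origin. Its coefficients are bounded, its slope has norm at least $c$, and its error on $|y|\le\rho$ is at most $C\rho^2$. Use the inner product of the probability density proportional to $(1-|y|^2/\rho^2)_+^2\,p(y)$. By (10), $p$ is within constant factors of 1 on $|y|\le2$, so $\|l\|\ge c\rho$. For small fixed $\rho$,
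$$\langle l,a^\top m\rangle\ge\|l\|(\|l\|-C\rho^2)\ge c\rho^2 .$$
The left side is a bounded linear combination of the coordinates of $\bar Za$, which proves the claim.

Admissibility gives $\mathbb P(I_t=1\mid\text{past})\ge c$, and $(y,r)$ is independent of $I_t$ and the past. By Azuma's inequality, $\sum_tI_tZ(y)$ has least singular value at least $cn$, except with probability $Ce^{-cn}$. The sum $\sum_tI_t(r\psi(y)-Z(y)\mu)$ is a martingale with sub-Gaussian increments. Since $\widehat\mu$ is a minimizer and $|\widehat\mu-\mu|\le2R$,
$$\mathbb P(|\widehat\mu-\mu|>w)\le Ce^{-cnw^2}\qquad(w>0).\tag{11}$$
In particular, $\mathbb E|\widehat\mu-\mu|^2\le C/n$.

*The estimate $\widehat\Gamma$.* We have $\log\mathbb Ee^{\lambda a^\top y}=\lambda^2a^\top\Gamma a/2+O(\lambda)$. The tenth moment of $e^{\lambda a^\top y}/\mathbb Ee^{\lambda a^\top y}$ is at most $e^{C\lambda^2}$, which is at most $n$ for small $c_0$. By Rosenthal's and Markov's inequalities, the empirical mean is within a factor 2 of its expectation, except with probability $O(n^{-4})$. Then $|\widehat\Gamma-\Gamma|\le C/\sqrt L$.

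*Polynomial approximation.* Condition on block 1 and assume this bound. The vector $(s,z)$ is a bounded vector $\widetilde u$ plus independent $N(0,I+E)$ noise, where $|E|\le\epsilon:=C/\sqrt L$. As in (10),
$$|\log P(0)|\le C,\qquad|\nabla\log P(s,z)|\le C(1+\epsilon|(s,z)|).\tag{12}$$
This gives the stated bounds on $\log P$.

Let $a_\alpha=\mathbb EH_\alpha(s,z)$. By (1),
$$\sum_\alpha a_\alpha w^\alpha/\sqrt{\alpha!}=e^{w^\top Ew/2}\,\mathbb Ee^{w^\top\widetilde u}.$$
For $|\alpha|=j$, apply Cauchy's estimate on the polydisc of radius $\min(j,\sqrt{j/\epsilon})$. With (2), for $j>k$ and points of $\mathbb B$ this gives
$$|a_\alpha H_\alpha|\le\Big[C(\sqrt L+\sqrt j)\big(1/j+\sqrt{\epsilon/j}\big)\Big]^j\le L^{-j/5}.$$
Differentiation costs at most a factor $j$. Since $L^{-k/5}\le n^{-2.4}$, the tails beyond degree $k$ of the Hermite series of $P$ and of its derivative are at most $n^{-2}$.

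*The pilot.* Apply (2) with $\lambda=1/\log L$. For $|\alpha|\le k$, both $H_\alpha$ and its gradient are at most $n^{o(1)}$ on $\mathbb B$, and each fixed moment of $H_\alpha(s,z)$ is at most $n^{o(1)}$. Put $\delta'=n^{-1/2+1/(16N)}$. Rosenthal's inequality of a large fixed order gives $\max_{|\alpha|\le k}|\check a_\alpha-a_\alpha|\le\delta'$, except with probability $O(n^{-3})$. By (11), the same bound holds for $|\widehat\mu-\mu|$. Since $P^{\pm1}\le n^{o(1)}$ on $\mathbb B$, the four uniform errors defining $\mathcal G_\nu$ are at most $\delta'n^{o(1)}\le\delta$. ∎

### Proof of Lemma 3

*The mean.* Write the density of $(s',z)$ as $Q(s',z)\phi_v(s')\phi(z)$. Since $s=s'+\tau\zeta$ with $\zeta$ independent of $(s',z)$,
$$P(s,z)=\int M(s,s')Q(s',z)\,ds',\qquad \phi(s)M(s,s')=\phi_v(s')\phi_{\tau^2}(s-s').\tag{13}$$
Integrating $U_j$ against $P(s,z)\phi(s)\,ds$ gives $h^{-j}\int K_j(w)P(s_0+hw,z)\,dw$. Given $(s',z)$, the indicator in $V_j$ has mean $\Phi((s'-s_0+\gamma)/\tau)$. So $V_j$ contributes $\int\Psi_j(s')Q(s',z)\,ds'$. By (13), the two contributions add up to $\partial_s^jP(s_0,z)$.

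*The second moment of $U_j$.* On its support, $s=s_0+hw$ with $1\le w\le2$, and $h$ points toward the origin. Hence $1/\phi(s)\le Ce^{-|hs_0|}/\phi(s_0)$. By (12), $P(s,z)\le CP(s_0,z)$. We may therefore take
$$\kappa_{U_j}(s_0)=C|h|^{-3}e^{-|hs_0|}.$$
Its integral is $C|h|^{-4}=C2^{\ell/2}$.

*The second moment of $V_j$.* Put $w=s'-vs_0$ and $a=s_0-s'=\tau^2s_0-w$. By (13), the second moment has density
$$\frac1{\phi(s_0)}\int\frac{\Psi_j(s')^2}{M(s_0,s')}\cdot\frac{\phi_{\tau^2}(a)}{\Phi((\gamma-a)/\tau)}\cdot Q(s',z)\,ds'\tag{14}$$
with respect to $\phi(z)\,dz$. We bound the three factors in turn.

First, Taylor's theorem and the moment conditions on $K_j$ give
$$|\Psi_j(s')|\le C|h|^{4N+4}e^{C|w|}M(s_0,s').$$

Second, $\phi_{\tau^2}(a)/\Phi((\gamma-a)/\tau)\le C(1+|a|)e^{-\gamma|a|/2}$. For $a<\gamma$ this holds because the denominator is at least $1/2$. For $a\ge\gamma$ it follows from the Mills bound $\Phi(-b)\ge c\phi(b)/(1+b)$, valid for $b\ge0$, and from $a^2-(a-\gamma)^2\ge a\gamma$. The second factor is thus at most $C(1+|s_0|)e^{-c\gamma|s_0|+C|w|}$.

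Third, $(s',z)$ is $\widetilde u$ plus Gaussian noise with covariance $\mathrm{diag}(v,I)+E$. So $Q$ satisfies the gradient bound in (12), and
$$|\log Q(s',z)-\log Q(vs_0,z)|\le C|w|+C\epsilon w^2 .$$
By (13), $P(s_0,z)\ge cQ(vs_0,z)$. Hence $Q(s',z)\le CP(s_0,z)e^{C|w|+C\epsilon w^2}$.

For large $n$, the function $e^{C|w|+C\epsilon w^2}$ has bounded integral against $M(s_0,s')=\phi_{v\tau^2}(w)$. So (14) gives the claimed inequality with
$$\kappa_{V_j}(s_0)=C|h|^{8N+8}(1+|s_0|)e^{-c\gamma|s_0|}.$$
Its integral is at most $C2^{-\ell(N+1)}\gamma^{-2}\le C2^{-\ell(N-1)}$. ∎
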